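\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\ARL}{\mathsf{ARLFA}}
\newcommand{\POR}{\mathsf{POR}}
\newcommand{\RC}{\Psi_{m\mathrm{RC}}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Robust Optimality in Quickest Change Detection with Cost-Efficient Experiment Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest change detection is considered with several experiments, a budget on the use of each, and post-change laws specified only through families that have least favorable members. Lubenia and Banerjee showed that their multiple-experiment robust CUSUM algorithm is first-order asymptotically minimax in this model. A short and self-contained proof of their theorem is given. It is shown that every policy with worst-case delay $d$ has mean time to false alarm at most $d\,e^{1+Id}$, where $I$ is the largest Kullback--Leibler divergence among the least favorable laws. This follows by applying Jensen's inequality at each change-point and summing. The matching delay bound follows from one Chernoff bound, and the budgets are met by a counting argument. No renewal theory, law of large numbers, or earlier result on change detection is used, and the continuity and second-moment assumptions of the original theorem are not needed.
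\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} quickest change detection (QCD), the law of a data stream changes at an unknown time, and one wants an alarm that comes soon after the change and rarely before it. For a single experiment with known laws, Page's cumulative sum (CUSUM) algorithm \cite{page} is asymptotically \cite{lorden} and even exactly \cite{moustakides} optimal in Lorden's minimax sense.

When data are costly, observations can be skipped while the CUSUM statistic is negative, with no first-order loss in delay \cite{bv}. Lubenia and Banerjee \cite{lb25} extended this idea to $m$ experiments, each with its own budget. When the post-change law is unknown, the algorithm can be tuned to a least favorable law (LFL) \cite{uvm}, and this can be combined with skipping \cite{hbb}. In \cite{lb26}, Lubenia and Banerjee joined the two lines of work in the multiple-experiment robust CUSUM ($m$E-RCUSUM) algorithm. Their main theorem says that it is first-order asymptotically minimax under any fixed budgets.

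The proof in \cite{lb26} rests on several earlier theorems. The lower bound and the cost constraints are quoted from \cite{lb25}, which appeals to Lai's theory \cite{lai} and to the renewal reward theorem. The false alarm bound is quoted from \cite{lorden}. The delay bound combines a renewal decomposition, two stochastic comparisons from \cite{uvm} and \cite{hbb}, the positivity of an escape probability, and the asymptotic delay of CUSUM from \cite{lorden}.

The lower bound is the hardest of these ingredients. Lai's proof selects a window in which a false alarm is conditionally unlikely, changes measure in that window, and splits according to the size of the likelihood ratio. It then needs a law of large numbers for the running maximum of the log-likelihood ratio. Veeravalli, Fellouris, and Moustakides \cite[Theorem~1]{vfm} verify that law for adaptively chosen experiments, using second moments and Doob's inequality. The window method is also used in the recent work \cite{rr}.

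In this paper, we prove the theorem of \cite{lb26} from first principles. There are three simplifications.
\begin{itemize}
\item For the lower bound, we discount the delay exponentially, apply Jensen's inequality, and sum over all change-points. The discount factors form a geometric series, so no window has to be selected and no concentration estimate is needed.
\item For the delay, we count the visits of one random walk to two half-lines. A single Chernoff bound controls both counts, uniformly over the post-change families.
\item For the costs, we give explicit parameters and count the cycles in which the algorithm drops straight to its idle mode.
\end{itemize}

The tools are classical. Combining Wald's identity with Jensen's inequality is Wald's method for bounding the sample size of a sequential test \cite{wald}. Sums of delays over all change-points appear in \cite{moustakides} and \cite{pt}. Nonasymptotic delay bounds under a constraint on the \emph{probability} of a false alarm are given in \cite{yakir,gsl,cao}; the last two use stopped divergences under adaptive sampling, and \cite{cao} also averages over change-points. We are not aware of an earlier statement of inequality \eqref{eq:main} below, which involves only the \emph{mean} time to false alarm. Our false alarm proof is the usual Shiryaev--Roberts argument (see, e.g., \cite[Lemma~1]{vfm}). The use of pre-change cycles, and the observation that excursions below zero add only a constant to the delay, are taken from \cite{bv,lb25}.

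Section~\ref{sec:prob} states the problem and Section~\ref{sec:alg} recalls the algorithm. All proofs are in Section~\ref{sec:opt}, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}
\label{sec:prob}

We use the model of \cite{lb26}. In each time slot $n\ge1$, at most one of $m\ge2$ experiments is performed. We write $S_n^i=1$ if experiment $i$ is performed, in which case $X_n^i$ is observed, and $S_n^i=0$ otherwise. Let $\F_n$ be the information available after slot $n$, including any independent coin tosses. A policy $\Psi$ consists of $\F_{n-1}$-measurable choices $S_n^i$ and a stopping time $\tau\ge1$.

Experiment $i$ has a known pre-change density $f_i$ and an unknown post-change density $g_i$ from a known family $\mathcal G_i$. Let $G=(g_1,\dots,g_m)\in\mathcal G=\mathcal G_1\times\dots\times\mathcal G_m$. Under $\P_\nu^G$, given $\F_{n-1}$, an observation from experiment $i$ in slot $n$ has density $f_i$ if $n<\nu$ and $g_i$ if $n\ge\nu$. Under $\P_\infty$ there is no change.

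\begin{definition}
\label{def:lfl}
Let $\bar g_i\in\mathcal G_i$ and $\bar\ell_i=\log(\bar g_i/f_i)$. We call $\bar g_i$ an LFL if
\[
\P_{X\sim\bar g_i}\big(\bar\ell_i(X)\ge t\big)\le\P_{X\sim g}\big(\bar\ell_i(X)\ge t\big)
\qquad\text{for all } g\in\mathcal G_i,\ t\in\mathbb R.
\]
\end{definition}

The definition in \cite{lb26} is written with an unspecified function $\phi$. The proofs there use $\phi=\bar\ell_i$, which is the condition of \cite{uvm}. The $\bar\ell_i$ are taken to be real valued, as the algorithm requires in order to form its scaled undershoots. The following assumption is in force throughout.

\begin{assumption}
\label{as:lfl}
Every $\mathcal G_i$ contains an LFL $\bar g_i$, and the Kullback--Leibler divergences satisfy
\[
0<D(\bar g_1\,\|\,f_1)\le\dots\le D(\bar g_m\,\|\,f_m)=:I<\infty .
\]
\end{assumption}

The worst-case average detection delay, the average run length to false alarm, and the pre-change observation ratios are
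\begin{align*}
\WADD_G(\Psi)&=\sup_{\nu\ge1}\ \operatorname*{ess\,sup}\ \E_\nu^G\big[(\tau-\nu+1)^+\mid\F_{\nu-1}\big],\\
\ARL(\Psi)&=\E_\infty[\tau],\qquad
\POR_i(\Psi)=\limsup_{n\to\infty}\frac1n\,\E_\infty\Big[\sum_{k=1}^{n-1}S_k^i\Big].
\end{align*}
As in \cite{lb25}, the ratios are computed with the sampling rule running forever and the alarm ignored. Ending the sampling at the alarm would only decrease them. Given $\gamma>1$ and $\beta_1,\dots,\beta_m>0$ with $\sum_i\beta_i<1$, the problem is
\begin{equation}
\label{eq:prob}
V(\gamma)=\inf\Big\{\sup_{G\in\mathcal G}\WADD_G(\Psi)\ :\ \ARL(\Psi)\ge\gamma,\ \ \POR_i(\Psi)\le\beta_i\text{ for all }i\Big\}.
\end{equation}

\section{The Robust QCD Algorithm with Cost-Constrained Experiment Design}
\label{sec:alg}

\subsection{The $m$E-RCUSUM Algorithm}

The algorithm is built in \cite{lb26} from nested truncated tests. We write it as one recursion, in which the routine $\R_j(b,u)$ updates a statistic $D$ between a floor $b$ and a ceiling $u$.

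\begin{algorithm}[$m$E-RCUSUM \cite{lb26}: $\RC$]
The parameters are positive numbers $A$, $a_1,\dots,a_m$, $N_0,\dots,N_{m-1}$, and $\mu$. Put $N_m=\infty$.
\begin{enumerate}
\item $\R_0(b,u)$ sets $D=b$. In each slot it performs no experiment and adds $\mu$ to $D$. It returns once $D>u$ or $N_0$ slots have been used.
\item For $1\le j\le m$, $\R_j(b,u)$ sets $D=b$ and repeats the following steps, returning after at most $N_j$ repetitions.
\begin{enumerate}
\item Perform experiment $j$ in the next slot $n$, and add $\bar\ell_j(X_n^j)$ to $D$.
\item If $D\ge u$, return.
\item If $D<b$, run $\R_{j-1}(a_jD,b)$ and then reset $D$ to $b$.
\end{enumerate}
\item The policy runs $\R_m(0,A)$ and raises the alarm when this routine returns.
\end{enumerate}
Calls, returns, and resets take no time. A noninteger $N_j$ is rounded at random to a neighboring integer.
\end{algorithm}

Ignoring the alarm means taking $A=\infty$. A call of $\R_j$ with $j<m$ lasts at most $K_j$ slots, where $K_0=\lceil N_0\rceil$ and $K_j=\lceil N_j\rceil(1+K_{j-1})$. We refer to a call of $\R_{m-1}$ as a \emph{sojourn} and put $K=K_{m-1}$. Thus the policy accumulates $\bar\ell_m$, starting from $0$, until the total reaches $A$. Whenever the total becomes negative, it spends at most $K$ slots in a sojourn and restarts from $0$. The false alarm and delay bounds use only this description.

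\subsection{Example}

In the Gaussian example of \cite{lb26}, $m=3$, $f_i=\mathcal N(0,1)$, and the post-change means lie in intervals with left endpoints $(\eta_1,\eta_2,\eta_3)=(0.5,0.75,1)$. Since $\bar\ell_i(x)=\eta_ix-\eta_i^2/2$ is increasing, $\mathcal N(\eta_i,1)$ is an LFL, and $I=1/2$. With $(N_0,N_1,N_2)=(4,3,2)$, a sojourn contains at most $2$ uses of experiment~2, $6$ uses of experiment~1, and $24$ idle slots, so $K=32$.

\section{Robust Optimality of the $m$E-RCUSUM Algorithm}
\label{sec:opt}

The five theorems of this section correspond to those of \cite{lb26}, in the same order. Let $\bar G=(\bar g_1,\dots,\bar g_m)$, and write $\bar\P_k$ and $\bar\E_k$ for $\P_k^{\bar G}$ and $\E_k^{\bar G}$. For any policy, put
\[
Z_n=\sum_{i=1}^mS_n^i\,\bar\ell_i(X_n^i),\qquad Z_{k,n}=Z_k+\dots+Z_n .
\]
The measures $\bar\P_k$ and $\P_\infty$ agree on $\F_{k-1}$, which contains the event $\{\tau\ge k\}$. For $n\ge k$, the density of $\bar\P_k$ with respect to $\P_\infty$ on $\F_n$ is $e^{Z_{k,n}}$, because the sampling rule is the same under both. Summing over the values of $\tau$ gives, for every $\F_\tau$-measurable $H\ge0$,
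\begin{equation}
\label{eq:com}
\bar\E_k[H;\ k\le\tau<\infty]=\E_\infty[He^{Z_{k,\tau}};\ k\le\tau<\infty].
\end{equation}

We begin with the lower bound, which holds with or without the cost constraints.

\begin{theorem}
\label{thm:lower}
Every policy $\Psi$ with $d=\WADD_{\bar G}(\Psi)<\infty$ satisfies
\begin{equation}
\label{eq:main}
\ARL(\Psi)\le d\,e^{1+Id}.
\end{equation}
Consequently, if $\ARL(\Psi)\ge\gamma\ge e^I$, then
\begin{equation}
\label{eq:lower}
\sup_{G\in\mathcal G}\WADD_G(\Psi)\ge\frac1I\Big(\log\gamma-1-\log\frac{\log\gamma}{I}\Big).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Note that $d\ge1$. The delay of $\min(\tau,N)$ is also at most $d$, and its mean increases to $\E_\infty[\tau]$ as $N\to\infty$. It therefore suffices to prove \eqref{eq:main} for a bounded $\tau$ with delay at most $d$.

Fix $k$ with $\P_\infty(\tau\ge k)>0$. Since $\{\tau\ge k\}\in\F_{k-1}$, we have $\bar\E_k[\tau-k+1\mid\tau\ge k]\le d$. For $n\ge k$, we have $\{\tau\ge n\}\in\F_{n-1}$ and $\bar\E_k[Z_n\mid\F_{n-1}]=\sum_iS_n^iD(\bar g_i\,\|\,f_i)\le I$. Hence
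\[
\bar\E_k[Z_{k,\tau}\mid\tau\ge k]
=\sum_{n\ge k}\bar\E_k\big[Z_n\ind\{\tau\ge n\}\mid\tau\ge k\big]
\le I\,\bar\E_k[\tau-k+1\mid\tau\ge k]\le Id .
\]
By \eqref{eq:com} and Jensen's inequality,
\[
\E_\infty\big[e^{-(\tau-k+1)/d}\mid\tau\ge k\big]
=\bar\E_k\big[e^{-(\tau-k+1)/d-Z_{k,\tau}}\mid\tau\ge k\big]\ge e^{-1-Id}.
\]
Multiplying by $\P_\infty(\tau\ge k)$ and summing over $k$, we get
\[
e^{-1-Id}\,\E_\infty[\tau]\le\E_\infty\Big[\sum_{k=1}^{\tau}e^{-(\tau-k+1)/d}\Big]
\le\sum_{t\ge1}e^{-t/d}\le d,
\]
which is \eqref{eq:main}.

The left side of \eqref{eq:lower} is at least $d$ because $\bar G\in\mathcal G$. If $d>(\log\gamma)/I$, possibly $d=\infty$, then \eqref{eq:lower} is immediate. Otherwise it follows from $Id\ge\log\gamma-1-\log d$.
\end{IEEEproof}

\medskip
Next we show that $\RC$ can be made feasible. The false alarm constraint also follows from summing \eqref{eq:com} over $k$.

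\begin{theorem}
\label{thm:arl}
For all parameter values, $\ARL(\RC)\ge e^A$.
\end{theorem}

\begin{IEEEproof}
We may assume that $\P_\infty(\tau<\infty)=1$. At the alarm, $Z_{k,\tau}\ge A$ for some $k\le\tau$, namely the first slot after the last start from $0$. By \eqref{eq:com} with $H=1$,
\[
e^A\le\E_\infty\Big[\sum_{k=1}^\tau e^{Z_{k,\tau}}\Big]
\le\sum_{k\ge1}\bar\P_k(\tau\ge k)=\sum_{k\ge1}\P_\infty(\tau\ge k)=\E_\infty[\tau].
\]
\end{IEEEproof}

\medskip
For the cost constraints, note that $f_i$ and $\bar g_i$ are distinct probability densities. Hence $\rho=\int\sqrt{f_m\bar g_m}<1$, and $\bar\ell_i<0$ with positive probability under $f_i$. We can therefore fix $\delta>0$ so small that
\[
p=\prod_{i=1}^m\P_{X\sim f_i}\big(\bar\ell_i(X)<-\delta\big)>0 .
\]
Put $C=(1-\rho)^{-1}+2^m$.

\begin{theorem}
\label{thm:por}
Let $a_1=\dots=a_m=1$, $N_1=\dots=N_{m-1}=2$, $N_0=\lceil C/(p\min_i\beta_i)\rceil$, and $\mu=\delta/N_0$. Then $\POR_i(\RC)\le\beta_i$ for every $i$ and every threshold $A$.
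\end{theorem}

\begin{IEEEproof}
We work under $\P_\infty$ with the alarm ignored. A \emph{cycle} is a run of experiment $m$ started from $0$, together with the sojourn that follows it. Whether a cycle starts in slot $k$ is determined by $\F_{k-1}$. The next two estimates hold conditionally on the past at the start of a cycle.

First, the run exceeds $j$ slots only if its first $j$ increments have a nonnegative sum. Since $\E_{X\sim f_m}[e^{\bar\ell_m(X)/2}]=\rho$, this has probability at most $\rho^j$ by Markov's inequality. The sojourn contains at most $2+4+\dots+2^{m-1}<2^m$ observations. So the expected number of observations in the cycle is at most $C$.

Second, with probability $p$, each of the first $m$ observations of the cycle lowers $D$ by more than $\delta$. Indeed, every routine starts at its floor, so on this event the observations come from experiments $m,m-1,\dots,1$ in turn. Then $\R_0$ starts more than $\delta=N_0\mu$ below its ceiling and uses all $N_0$ of its slots. At most $1+n/N_0$ cycles of this kind can start in the first $n$ slots.

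Let $M_n$ be the expected number of cycles that start in the first $n$ slots. The second estimate gives $pM_n\le1+n/N_0$, and then the first gives
\[
\E_\infty\Big[\sum_{k=1}^nS_k^i\Big]\le CM_n\le\frac Cp\Big(1+\frac n{N_0}\Big).
\]
Hence $\POR_i(\RC)\le C/(pN_0)\le\beta_i$.
\end{IEEEproof}

\medskip
We turn to the delay, for arbitrary parameter values.

\begin{theorem}
\label{thm:upper}
For each $J\in(0,I)$ there is a finite constant $c$, depending only on $J$, $f_m$, and $\bar g_m$, such that for all parameter values
\[
\sup_{G\in\mathcal G}\WADD_G(\RC)\le\frac AJ+(K+1)c .
\]
\end{theorem}

\begin{IEEEproof}
Let $L=\bar\ell_m(X)$ with $X\sim\bar g_m$. As $\theta$ decreases from $1$ to $0$, the variable $(1-e^{-\theta L})/\theta$ increases from the integrable variable $1-e^{-L}$ to $L$. By monotone convergence its mean tends to $I$. So there is a $\theta>0$ with $\E[e^{-\theta L}]\le1-\theta J\le e^{-\theta J}$. Since $x\mapsto e^{-\theta x}$ is decreasing, Definition~\ref{def:lfl} gives
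\begin{equation}
\label{eq:mgf}
\E_{X\sim g}\big[e^{-\theta\bar\ell_m(X)}\big]\le e^{-\theta J}\qquad\text{for all }g\in\mathcal G_m .
\end{equation}
Put $c=1+1/(\theta J)$.

Fix $G$ and $\nu$. With the alarm ignored, experiment $m$ is used infinitely often. Let $Y_1,Y_2,\dots$ be the values of $\bar\ell_m$ at its successive uses from slot $\nu$ on, and let $T_j=Y_1+\dots+Y_j$, with $T_0=0$. Each use is decided before its observation is seen. So, given $\F_{\nu-1}$, the $Y_j$ are independent copies of $\bar\ell_m(X)$ with $X\sim g_m$. By \eqref{eq:mgf} and Markov's inequality, $\P_\nu^G(T_j\le x\mid\F_{\nu-1})\le e^{\theta(x-jJ)}$. Therefore, for $x\ge0$,
\begin{equation}
\label{eq:visits}
\sum_{j\ge0}\P_\nu^G(T_j\le x\mid\F_{\nu-1})
\le1+\int_0^\infty\min\big\{1,e^{\theta(x-tJ)}\big\}\,dt=\frac xJ+c .
\end{equation}

The statistic is nonnegative just before $Y_1$ is added, and the net effect of a sojourn is to replace a negative value by $0$. So the statistic is at least $T_j$ just after $Y_j$ is added. Suppose that $\tau\ge\nu$. For $j\ge1$, use number $j+1$ takes place by time $\tau$ only if $T_j<A$, and a sojourn directly precedes it only if $T_j<0$. The first use is preceded by at most $K$ post-change slots, and it is covered, along with these slots, by the terms $j=0$ below. Thus
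\begin{equation}
\label{eq:path}
(\tau-\nu+1)^+\le\sum_{j\ge0}\ind\{T_j\le A\}+K\sum_{j\ge0}\ind\{T_j\le0\}.
\end{equation}
Taking conditional expectations and applying \eqref{eq:visits} with $x=A$ and $x=0$ proves the theorem.
\end{IEEEproof}

\begin{remark}
It is also observed in \cite{lb26} that the delay exceeds that of the robust CUSUM algorithm for experiment $m$ by at most a constant. This follows in the same way. Along the uses of experiment $m$, the positive part of the statistic obeys $W_j=(W_{j-1}+Y_j)^+$ with $W_0\ge0$. So the first sum in \eqref{eq:path} can be replaced by the time that this recursion takes to reach $A$ from $W_0=0$. The second term has conditional mean at most $Kc$ for all $A$ and $G$.
\end{remark}

The main theorem of \cite{lb26} now follows.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:lfl} hold, and fix $\beta_1,\dots,\beta_m>0$ with $\sum_i\beta_i<1$. There are parameters $a_i$, $N_j$, and $\mu$, independent of $\gamma$, for which $\RC$ meets all the cost constraints. For any such parameters and $A=\log\gamma$, the policy $\RC$ is feasible in \eqref{eq:prob}, and
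\[
\sup_{G\in\mathcal G}\WADD_G(\RC)\sim V(\gamma)\sim\frac{\log\gamma}{D(\bar g_m\,\|\,f_m)}
\qquad\text{as }\gamma\to\infty .
\]
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{thm:por} provides the parameters, and Theorem~\ref{thm:arl} then gives feasibility. Since $K$ does not depend on $\gamma$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give, for every $J\in(0,I)$,
\[
\frac1I\le\liminf_{\gamma\to\infty}\frac{V(\gamma)}{\log\gamma}
\le\limsup_{\gamma\to\infty}\frac{\sup_G\WADD_G(\RC)}{\log\gamma}\le\frac1J .
\]
Let $J\uparrow I$ and use $V(\gamma)\le\sup_G\WADD_G(\RC)$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

We proved the robust optimality theorem of Lubenia and Banerjee by elementary means, without continuity or second-moment assumptions. One change of measure, summed over all change-points, gives both the lower bound and the false alarm guarantee. Exponential Markov bounds and counting give the cost and delay guarantees. The least favorable property enters only once, in \eqref{eq:mgf}, and only for the best experiment.

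\end{document}
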